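# Learnable Games without a Potential: Exact Equilibria of the Weakly Non-Reciprocal SK-Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "SK-game" of Garnier-Brun, Benzaquen and Bouchaud, $N$ agents make binary choices and interact through Gaussian couplings $J_{ij}$ whose correlation with $J_{ji}$ is $\eta$. Once $\eta<1$ the game has no potential, and learning has been expected to need a time exponential in $N$ to reach a pure Nash equilibrium. We prove that there is $\eta_1<1$ such that, for every fixed $\eta\in[\eta_1,1)$: (i) a centralized algorithm finds an *exact* pure equilibrium, with probability arbitrarily close to one, using a polylogarithmic number of matrix-vector products with $J$ and $J^\top$; (ii) agents who see only their own payoffs, and follow a common purpose-built rule, bring all but any prescribed fraction of the population to best response in a number of rounds independent of $N$; (iii) in both cases the average reward is within $O(1-\eta)$ of the social optimum. The proof starts from the recent theorem of full replica symmetry breaking at zero temperature, and deforms the Parisi diffusion at all scales. The constant $\eta_1$ is not explicit, and we make no claim about the reinforcement rule of the original model.

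## I. Introduction

### A. Reciprocity, Potentials & Learning

Garnier-Brun, Benzaquen and Bouchaud [1] proposed the SK-game as a test of the idea that agents can learn their way to equilibrium. When interactions are reciprocal ($\eta=1$), the total reward is a potential. Letting dissatisfied agents switch one at a time then ends in a pure equilibrium.

For $0<\eta<1$ the expected number of pure equilibria is still exponential [2], but no potential leads to them. The mean-field analysis of [1] finds true fixed points only at $\eta=1$, and numerical work points to exponentially long transients [3]. The authors of [1] argue that better rules would not help much, and call the game unlearnable.

We show that weak non-reciprocity does not put equilibria out of reach. This does not follow by continuity from $\eta=1$. In the equilibria observed at $\eta=1$, a fraction of order $x^2$ of the agents have a reward below $x$ [1]. Any fixed non-reciprocity therefore upsets a positive fraction of them, and their reactions upset others. Starting from a state with a gap in its rewards is not an option either, since such states are hard to find for low-degree algorithms [4].

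### B. Related Ideas

General results on near-potential games [5] give approximate equilibria whose error is set by the distance to a potential game. Here that distance is fixed and the error is zero. Chan and Galla [6] study the stability of standard learning in the SK-game.

Building a solution from orthogonal increments is due to Subag [7], Montanari [8], and El Alaoui, Montanari and Sellke [9]. These works optimize an energy. Our budget inequality is a relative of those found for projection pursuit by Montanari and Zhou [10] and by Huang, Sellke and Sun [11]. Message passing for partially symmetric matrices was developed in [12]. Our final correction stage is in the spirit of Kim and Roche's perceptron algorithm [13]. The small-scale orders of magnitude in Lemma 3 were predicted by Pankov [14].

The main new ingredient is a deformation of the Parisi diffusion that absorbs a fixed non-reciprocity at every scale, with room to spare. That room is then used to cancel finite-size errors, down to the last agent.

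### C. Outline of the paper

Sec. II defines the game and Sec. III states the results. Secs. IV and V solve a problem for a single agent. Sec. VI transfers the solution to $N$ agents and proves the learning theorem. Sec. VII reaches an exact equilibrium, and Sec. VIII discusses what remains open. Two lemmas are proved in the appendices.

## II. The game

### A. Set-up of the Model

We take $J_{ii}=0$. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent centered Gaussians with variances $1/N$ and correlation $\eta$. Up to a scalar this is the matrix of [1], whose asymmetry parameter $\varepsilon$ satisfies $\eta=(1-\varepsilon)/(1-\varepsilon+\varepsilon^2/2)$. We write $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$.

In a profile $\sigma\in\{\pm1\}^N$, agent $i$ earns
$$e_i(\sigma)=\sigma_i(J\sigma)_i .$$
The profile is a strict pure Nash equilibrium if all $e_i(\sigma)>0$. The maximum of the average reward $\mathcal R(\sigma)=\langle\sigma,J\sigma\rangle$ converges to $\mathcal R_{\max}=\sqrt{2(1+\eta)}\,P_*$, where $P_*\approx0.763$ is the Parisi constant.

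### B. Planners and Learners

A *planner* may multiply vectors by $J$ and $J^\top$, and we count these products.

A *completely uncoupled rule* is a strategy for the repeated game, used by all agents. Each agent's action depends only on her own past actions, her own realized payoffs and her private coins. The rule may depend on $\eta$.

## III. Main results and basic intuition

### A. Statements

There are absolute constants $\eta_1<1$ and $C_0$ such that both theorems hold for every $\eta\in[\eta_1,1)$ and every $\delta>0$.

**Theorem 1 (exact equilibria).** *For all large $N$, a randomized planner using at most $(\log N)^{22}$ products outputs, with probability at least $1-\delta$, a strict pure Nash equilibrium $\sigma$ with $\mathcal R(\sigma)\ge\mathcal R_{\max}-C_0(1-\eta)$.*

The planner's other work consists of $N^2(\log N)^{O(1)}$ arithmetic operations and Gaussian draws, and $N(\log N)^{O(1)}$ evaluations of one-agent functions that do not depend on $J$. We do not analyze the bit complexity of these evaluations.

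**Theorem 2 (learning).** *There are an integer $T$ and a completely uncoupled rule, both independent of $N$, with the following property. With probability tending to one, the profile $\sigma$ played in round $T$ has $e_i(\sigma)>0$ for all but $\delta N$ agents, and $\mathcal R(\sigma)\ge\mathcal R_{\max}-C_0(1-\eta)$.*

### B. Paying for Non-Reciprocity

Each agent's intention will be a martingale that ends at $\pm1$. A change of intentions returns to her as fresh noise plus a reaction term proportional to $\eta$. At $\eta=1$, the Parisi diffusion makes the reaction just strong enough to align her field with her final choice. For $\eta<1$ it falls short at every scale.

We first let agents who have made up their minds give away part of their reward, which more than covers the shortfall. This requires reshaping the fields, and a second probe vector allows us to do so within a budget. On its own, that budget only pays for the noise created by the probe. We therefore leave some of this noise with agents who can afford it. The gain is of first order and the cost of second order.

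## IV. The Parisi diffusion at small scales

For a nondecreasing integrable $\gamma:[0,1)\to[0,\infty)$, let
$$\Phi_t+\tfrac12\big(\Phi_{xx}+\gamma\Phi_x^2\big)=0,\qquad\Phi(1,x)=|x|.$$
Then $P_*=\min_\gamma\{\Phi(0,0)-\frac12\int_0^1t\gamma(t)\,dt\}$ [15]. Fix the minimizer and set
$$dX_t=\gamma(t)m_t\,dt+dW_t,\quad X_0=0,\quad m_t=\Phi_x(t,X_t),\quad w_t=\Phi_{xx}(t,X_t).$$

We use the following facts from H.-B. Chen's preprint [16, Theorem 1.3, Lemmas 3.1 and 3.3, Proposition 3.2], which builds on [17].

- The minimizer $\gamma$ is smooth on $[0,1)$.
- The function $\Phi$ is even and convex in $x$, with $|\Phi_x|<1$ for $t<1$. Its $x$-derivatives are bounded and continuous on $[0,t]\times\mathbb R$ for each $t<1$.
- Replica symmetry breaking is full, so that $\mathbb Em_t^2=t$ for all $t<1$.

Itô's formula gives
$$dm=w\,dW,\qquad dw=-\gamma w^2dt+\Phi_{xxx}\,dW,\qquad\mathbb Ew_t^2=1.\tag{1}$$
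Put $\Gamma_t=\int_t^1\gamma$. Below, $c$ and $C$ are positive constants that may change from line to line.

**Lemma 3.** *Almost surely $X_1\ne0$ and $m_1=S:=\operatorname{sign}X_1$. There is a constant $L_0$ such that, with $s=\sqrt{1-t}$:*

*(a) $\gamma(t)\le C/s$ and $\mathbb Ew_t=\Gamma_t\le Cs$.*

*(b) $cs^{-1}e^{-Cx^2/s^2}\le\Phi_{xx}(t,x)\le Cs^{-1}e^{-cx^2/s^2}$.*

*(c) $\mathbb E\sqrt{1-m_t^2}\le Cs^2$, and $\mathbb Ee^{-\lambda X_t^2/s^2}\le C_\lambda s^2$ for each $\lambda>0$.*

*(d) $\mathbb P(|X_t|\le L_0s)\ge cs^2$, and $\mathbb P(|X_t|\le x)\le Cx^2$ for $x\ge s$.*

The proof is in Appendix A. Since $d(X+\Gamma m)=dW+\Gamma\,dm$, we have
$$X_1=\int_0^1(1+\Gamma_tw_t)\,dW_t .\tag{2}$$
Hence $\mathbb E|X_1|=\mathbb E[SX_1]=2\int\Gamma=2\int t\gamma$. Itô's formula for $\Phi$ gives $P_*=\mathbb E|X_1|-\int t\gamma$. Therefore $\mathbb E|X_1|=2P_*$.

## V. A single agent without regret

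### A. Two Correctors

Let $\mathbf W=(W,W')$ be a planar Brownian motion with filtration $\mathcal F_t$. *Scale $k$* is the interval $I_k=[t_k,t_{k+1})$, where $s_k=2^{-k}$ and $t_k=1-s_k^2$. On $I_k$ we write $s$ for $s_k$. Put $z_k=X_{t_k}/s_k$ and
$$\|F\|_{4|k}=\mathbb E\big[|F|^4\mid\mathcal F_{t_k}\big]^{1/4}.$$

An adapted process $F$ is *localized* if, uniformly in $k$:

- (L1) $|F_t|\le C(1+|W_t-W_{t_k}|/s_k)$ for $t\in I_k$;
- (L2) $\mathbb E\|F_t\|_{4|k}\le Cs_k^2$ for all $t\ge t_k$;
- (L3) $\sum_j\mathbb E|F_{r_{j+1}}-F_{r_j}|^2\le Cs_k^2$ for every increasing sequence $(r_j)$ in $I_k$.

By (L1), $\|F_t\|_{4|k}\le C$ for $t\ge t_k$. So (L2) also bounds $\mathbb E|F_t|$, $\mathbb E|F_t|^2$ and $\mathbb E\|F_t\|_{4|k}^2$ by $Cs_k^2$.

**Lemma 4.** *There are random variables*
$$U=\int_0^1y\,dW,\qquad V=\int_0^1(y'\,dW+v\,dW')$$
*with $|U|,|V|\le2|X_1|$ and $0\le v\le1$. The processes $sw,y,y',v$ are localized, and for all $t$,*
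$$\mathbb E[wy]\ge cs,\qquad\mathbb E[wv]\ge cs,\qquad\mathbb E[wy']=0 .$$

The proof is in Appendix B.

### B. Balancing the Budget

An adapted angle $\theta_t$ defines a second planar Brownian motion,
$$dB=\cos\theta\,dW+\sin\theta\,dW',\qquad dB'=\sin\theta\,dW-\cos\theta\,dW'.$$
Put $\alpha_t=\mathbb E[w\cos\theta]$ and $\alpha'_t=\mathbb E[w\sin\theta]$. Both are $O(s)$ by Lemma 3(a).

**Proposition 5.** *There is $\eta_1<1$ such that, for $\eta\in[\eta_1,1)$, one can choose $\theta$ and a localized $\mathbb R^2$-valued process $\zeta$ with the following properties.*

*(i) The martingale*
$$h_t=B_t+\eta\int_0^t\alpha\,dm+\int_0^t\zeta\cdot d\mathbf W\tag{3}$$
*satisfies $|h_1-X_1|\le\frac12|X_1|$. Moreover $\mathbb E[Sh_1]\ge2P_*-C(1-\eta)$ with $C$ absolute.*

*(ii) We have $\mathbb E[w\zeta^{(1)}]=0$, and $\beta_t=(\mathbb E|\zeta_t|^2)^{1/2}$ satisfies the budget inequality*
$$c_\eta s\le\beta_t\le\eta\alpha'_t-c_\eta s .$$

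*(iii) The deterministic functions $\alpha$ and $\beta$ satisfy (L3).*

*Proof.* Let $\tau=\sqrt{1-\eta}$ and $\mu=K^2\tau^2$. We choose $K$ large and then $\tau$ small. Define
$$h_1=X_1-\mu U+\tau V .$$
Lemma 4 gives both bounds in (i). Take
$$\sin\theta_t=\tau v_t+\nu_t\,sw_t,\qquad\cos\theta_t>0,$$
with a deterministic $\nu_t\ge0$. By (2), the representation (3) holds with
$$\zeta=\big(1-\cos\theta-\mu y+\tau y'+(\Gamma-\eta\alpha)w,\ -\nu sw\big).$$

*Orthogonality.* The condition $\mathbb E[w\zeta^{(1)}]=0$ reads
$$(1+\eta)\,\mathbb E[w(1-\cos\theta)]=\mu\,\mathbb E[wy]-\tau^2\Gamma_t .\tag{4}$$
For $K$ large, the right side lies between $cK^2\tau^2s$ and $CK^2\tau^2s$.

The left side is continuous and increasing in $\nu$. We have $w\le C/s$, $\mathbb Ev^2\le Cs^2$, and $\mathbb Ew^3\ge(\mathbb Ew^2)^2/\mathbb Ew\ge c/s$. The left side therefore lies between $c\nu^2s$ and $C(\tau^2+\nu^2)s$. So (4) has a unique root, and
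$$cK\tau\le\nu_t\le CK\tau .$$
For small $\tau$ this gives $\sin\theta\le1/2$.

*Budget.* By (4), $\zeta^{(1)}$ is the projection of $1-\cos\theta-\mu y+\tau y'$ orthogonally to $w$ in $L^2$. Thus, when $K^2\tau\le1$,
$$\mathbb E(\zeta^{(1)})^2\le C(K^4\tau^4+\tau^2)s^2\le C\tau^2s^2 .$$
It follows that
$$\nu s\le\beta\le(\nu+C\tau/K)\,s .$$
On the other hand,
$$\eta\alpha'=\eta\big(\nu s+\tau\mathbb E[wv]\big)\ge(\nu+c\tau-CK\tau^3)\,s .$$
These constants do not depend on $K$ or $\tau$. Taking $K$ large and then $\tau$ small proves (ii).

*Regularity.* From here on, constants may depend on $\eta$. On the range of the roots, the $\nu$-derivative of the left side of (4) is at least $\nu s^2\mathbb Ew^3\ge cs$.

Fix $\nu$ and compare two times $t,t'\in I_k$. By Cauchy–Schwarz, each side of (4) changes by at most
$$C|\Gamma_t-\Gamma_{t'}|+C\sum_{F\in\{sw,v,y\}}\|F_t-F_{t'}\|_{L^2}.$$
Hence $s\nu_t$ satisfies (L3). So does $\alpha=(2\Gamma-\mu\mathbb E[wy])/(1+\eta)$, and then so do $\zeta$ and $\beta$. Finally, $|\zeta|\le C(sw+v+|y|+|y'|)$ gives (L1) and (L2). ∎

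In particular $Sh_1\ge|X_1|/2>0$ almost surely. It remains to realize $h_1$ as the actual field of the profile $S$.

## VI. From one agent to many

### A. Innovations

Add to $J$ an independent Gaussian diagonal of variance $(1+\eta)/N$. The result can be written
$$\tilde J=\sqrt\eta\,H+\sum_l\sqrt{\kappa_l}\,G_l,\qquad\sum_l\kappa_l=1-\eta .$$
Here $H$ is a GOE matrix, the $G_l$ have i.i.d. $N(0,1/N)$ entries, and all are independent. Given $\tilde J$, each piece can be sampled as a linear combination of $\tilde J$, $\tilde J^\top$ and auxiliary Gaussian matrices. Multiplying one vector by all the pieces thus costs two products.

Vectors $p^1,p^2,\dots$, called *queries*, will be chosen adaptively. Let $x^1,x^2,\dots$ be their Gram–Schmidt orthonormalization, completed arbitrarily in degenerate cases. We multiply each $x^b$ by all the pieces. For each $l$ we may also compute one product $G_l^\top\hat d_l$, with an adaptively chosen unit vector $\hat d_l$.

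Let $P$ be the projection on the span of the $x^a$ so far. Let $Q_l$ be the projection on $\hat d_l^\perp$, or the identity if $\hat d_l$ has not been used. By Gaussian conditioning [18], the unseen parts of the pieces are distributed as independent copies of
$$P^\perp HP^\perp\quad\text{and}\quad Q_lG_lP^\perp .\tag{5}$$
Consequently there are standard Gaussian vectors $g_H^b,g_l^b,f_l$, each independent of everything before it, such that
$$\begin{aligned}\tilde Jx^b=g^b&+\sqrt\eta\sum_{a<b}\big(\langle x^b,g_H^a\rangle-\langle x^a,g_H^b\rangle\big)x^a+\sqrt\eta(\sqrt2-1)\langle x^b,g_H^b\rangle x^b\\&+\sum_l\sqrt{\kappa_l}\big(\langle x^b,f_l\rangle-\langle\hat d_l,g_l^b\rangle\big)\hat d_l .\end{aligned}\tag{6}$$
The last sum runs over the $\hat d_l$ already used. The vector $g^b=\sqrt\eta\,g_H^b+\sum_l\sqrt{\kappa_l}\,g_l^b$ is the *innovation* of query $b$. All these vectors are read off the products, and any undetermined components are drawn independently.

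### B. A Run

Cut $I_k$ into $M$ steps of length $\Delta$, and let a bar denote a time average over a step. For step $j$ put
$$p_j=\Delta^{-1/2}\int_{\text{step }j}dm,\qquad q_j=\Delta^{-1/2}\int_{\text{step }j}\beta_t^{-1}\zeta_t\cdot d\mathbf W .$$
By Proposition 5(ii), these variables are orthonormal in $L^2$ across all steps and scales.

At step $j$, each agent receives three independent standard Gaussians $g_j,\tilde g_j,\xi_j$. She samples the next piece of her path $\mathbf W$ conditionally on its past and on the increments of $B$ and $B'$ being
$$\sqrt\Delta\,g_j\quad\text{and}\quad\sqrt\Delta\Big(\rho_j\tilde g_j+\sqrt{1-\rho_j^2}\,\xi_j\Big),\qquad\rho_j=\frac{\bar\beta_j}{\eta\bar\alpha_j'}\le1-c .$$
The resulting vectors $p_j,q_j\in\mathbb R^N$ are then queried, and their innovations serve as $g_{j+1}$ and $\tilde g_{j+1}$. The variables $g_1,\tilde g_1$ are private coins, and for now so are the $\xi_j$.

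At a final scale $k_*$, each agent finishes her path up to time $1$ with private coins. We make one last query, $p^*=(S-m_{t_{k_*}})/s_{k_*}$.

By construction, *the agents' paths are exactly independent Brownian motions*, for every $N$. Expectations such as $\mathbb E[p^bg^a]$ refer to one agent. We have
$$\mathbb E[p_jg_j]=\bar\alpha_j,\qquad\eta\,\mathbb E[p_j\tilde g_j]=\bar\beta_j,\qquad\mathbb E[p_j\xi_j]\ge cs .\tag{7}$$
The variables $p_j,q_j$ are uncorrelated with the Gaussians of other steps. Their correlations with those of step $j$ are $O(s)$, since $\mathbb E|\zeta|\le Cs^2$. Also $\mathbb E[p^bg_H^a]=\sqrt\eta\,\mathbb E[p^bg^a]$.

The mean-field prediction for $\tilde Jp^b$ is
$$F(p^b)=g^b+\eta\sum_{a<b}\mathbb E[p^bg^a]\,p^a .$$
Comparing (3) with (7) gives
$$\sqrt\Delta\sum_{j=1}^MF(p_j)=h_{t_{k+1}}-h_{t_k}+D_k,\tag{8}$$
$$D_k=\sqrt\Delta\,(g_{M+1}-g_1)+\eta\int_{I_k}(\alpha^+-\alpha)\,dm+\int_{I_k}\frac{\beta^+-\beta}{\beta}\,\zeta\cdot d\mathbf W .$$
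Here $\alpha^+$ and $\beta^+$ are the averages over the next step, and are zero on the last step.

By Proposition 5(iii), $\int_{I_k}[(\alpha^+-\alpha)^2+(\beta^+-\beta)^2]\,dt\le C\Delta s^2$. Together with (L1) and the exponential martingale inequality, this shows that
$$D_k/\sqrt\Delta,\quad sp_j,\quad sq_j\quad\text{have tails at most }Ce^{-cx},\tag{9}$$
conditionally on the agent's past at time $t_k$. The same holds at the final scale for $sp^*$ and $D_{k_*}/\sqrt\Delta$, where we set $\Delta=s_{k_*}^2$ and $D_{k_*}=s_{k_*}F(p^*)-(h_1-h_{t_{k_*}})$.

### C. Proof of Theorem 2

Fix $M$ and $k_*$, and use no $\hat d_l$. The number of queries is bounded, so the law of large numbers and (6) give
$$\|Jp^b-F(p^b)\|\to0\quad\text{in probability}.\tag{10}$$
The diagonal does not matter here, since its operator norm tends to zero. Summing (8) gives
$$\|JS-h_1\|\le C(M^{-1/2}+2^{-k_*})+o(1).$$

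We now let the agents imitate this run by playing. Each $p_i^b$ is a fixed square-integrable function of $g_i^1,\dots,g_i^{b-1}$ and of agent $i$'s coins. She applies a bounded Lipschitz approximation of this function to her estimates $\hat g_i^a$, and obtains $\hat p_i^b\in[-K_b,K_b]$.

For $n_b$ rounds she then plays independent actions with mean $\hat p_i^b/K_b$. Each payoff, multiplied by her action, reveals her field. Averaging these fields estimates $J\hat p^b$ with an error of norm at most $CK_b/\sqrt{n_b}$, with probability tending to one. She subtracts $\eta\sum_{a<b}\mathbb E[p^bg^a]\hat p_i^a$ to obtain $\hat g_i^b$.

Choose the approximations and the $n_b$ in decreasing order of $b$, so that each error is small compared with all later Lipschitz constants. By (10) and induction, all the $\|\hat p^b-p^b\|$ can be made arbitrarily small.

Finally each agent plays the sign of her estimate of $S_i$, which is a fixed linear combination of the $p_i^b$. Then $\|\sigma-S\|$ and $\|J\sigma-h_1\|$ are as small as we wish. Proposition 5(i) and $\mathcal R_{\max}\le2P_*$ give the theorem. ∎

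## VII. Reaching an exact equilibrium

### A. Closing the Loop

The *level* of scale $k$ is $\ell_k=\lfloor\log_4N\rfloor-k$, so that $2^{\ell_k}\le s_k\sqrt N<2^{\ell_k+1}$. The final scale $k_*$ has a large constant level $\ell_*$. At each earlier scale we take $M=\ell_k^{20}$ steps.

We allow several independent copies of the run. They proceed together, scale by scale, and share one Gram–Schmidt procedure. At most $\ell_k$ copies are present at scale $k$. Each copy has, at each scale $k<k_*$, its own piece $G_k$ of weight $\kappa_k=\ell_k^{-4}$. The remaining weight goes to a piece $G_*$, and is at least $(1-\eta)/2$ when $\ell_*$ is large.

For one copy, define the *active agents* and the *tracking error* by
$$A_k=\{i:\ |z_{l,i}|\le\ell_l^3\text{ for all }l\le k\},\qquad\mathcal E_k=\tilde Jm_{t_k}-h_{t_k}.$$
At the start of scale $k<k_*$ the planner knows both. It sets
$$d_{k,i}=\big(\mathcal E_{k,i}+\ell_k^{-7}s_k\operatorname{sign}\mathcal E_{k,i}\big)\mathbf 1_{i\in A_k},\qquad\hat d_k=d_k/\|d_k\|,$$
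with $\operatorname{sign}0=1$. The added term keeps $\hat d_k$ spread out. If $A_k$ is empty, $\hat d_k$ is arbitrary. The planner computes $G_k^\top\hat d_k$ and obtains $f_k$.

Let $\bar\xi_k=M^{-1/2}\sum_j\xi_j$. By (7),
$$\lambda_k:=\mathbb E\big[(m_{t_{k+1}}-m_{t_k})\,\bar\xi_k\big]\ge cs_k^2 .$$
Put $\varrho_k=\min\{1,\|d_k\|/(\sqrt{\kappa_k}\lambda_k)\}$. By rotating $f_k$ with a private Gaussian vector, the planner produces independent standard Gaussian vectors $\bar\xi_k,\tilde\xi_k$ such that
$$f_k=-\varrho_k\bar\xi_k+\sqrt{1-\varrho_k^2}\,\tilde\xi_k .$$
It then draws $\xi_1,\dots,\xi_M$ conditionally on $\bar\xi_k$.

This feedback does not change the law of the paths. They remain independent across agents and across copies.

### B. A Good Event

At the last query, let $\omega$ be the Gaussian vector coming from $G_*$. We remove its contribution from the innovation and from the product, and restore it in Sec. VII D. Nothing else depends on $\omega$.

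Call the vectors $g_H^a$, $\bar\xi_k$ and $\tilde\xi_k$ *test vectors*. Let $\Lambda_{i,k}$ be the maximum, over all copies, of the following quantities attached to agent $i$ at scale $k$:

- the $|g_i^a|$ and $s_k|p_i^a|$, and the absolute entries of the test vectors;
- the error $|D_{k,i}|/\sqrt\Delta$;
- the oscillation of $X$ during that scale, divided by $s_k$.

By (9), $\Lambda_{i,k}$ has conditional tails at most $\ell_k^Ce^{-cx}$ given the agent's past.

Put $\epsilon_k=2^{-2\ell_k/3}$. Let $\mathcal G$ be the event that the following hold for all copies and scales.

- (G1) $|A_k|\le\ell_k^84^{\ell_k}$, and at least $c4^{\ell_k}$ agents have $|z_k|\le L_0$.
- (G2) $\Lambda_{i,k'}\le\ell_k^2$ whenever $i\in A_k$ and $k'\ge k$.
- (G3) For queries $p,p'$ and a test vector $\psi$, with $k$ the earlier of the two scales involved,
$$|\langle p,p'\rangle-\mathbb E[pp']|\le\epsilon_k,\qquad|\langle p,\psi\rangle-\mathbb E[p\psi]|\le\epsilon_ks_k .$$
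Also $|\langle\hat d_k,g_k^b\rangle|\le\epsilon_ks_k$ for every query $b$ made after $\hat d_k$.

**Lemma 6.** *As $\ell_*\to\infty$, $\mathbb P(\mathcal G)\to1$, uniformly in $N$ and in the number of copies.*

*Proof.* Condition (G1) follows from Lemma 3(d) and Chebyshev's inequality. A union bound shows that (G2) fails at level $\ell$ with probability at most $\ell^C4^\ell e^{-c\ell^2}$.

Let $p$ be a query at a scale $k'\ge k$. By (L2) and the Burkholder and Minkowski inequalities,
$$\mathbb E\|p\|_{4|k}^2\le Cs_k^2/s_{k'}^2\le C4^{\ell_k}.$$
For $p^*$, use instead $\mathbb E[(S-m_{t_{k_*}})^4\mid\mathcal F_{t_k}]\le4(1-m_{t_k}^2)$ and Lemma 3(c). Split according to whether $\Lambda_k\le\ell_k^2$, and apply the conditional Cauchy–Schwarz inequality. This gives $\mathbb E[p^2\Lambda_k^2]\le2\ell_k^4$.

Hence $\langle p,p'\rangle$ has variance at most $2\ell_k^4/(Ns_k^2)$, and $\langle p,\psi\rangle$ has variance at most $2\ell_k^4/N$. If $\psi$ belongs to a later scale than $p$, the latter variance is $1/N$. Each $\langle\hat d_k,g_k^b\rangle$ also has variance $1/N$.

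Only $\ell_k^C$ pairs have $k$ as their earlier scale. So (G3) fails at level $\ell$ with probability at most $\ell^C2^{-2\ell/3}$. All these bounds are summable in $\ell$. ∎

### C. Errors Do Not Accumulate

By (G2), an agent who leaves the active set does not return:
$$i\in A_k\setminus A_{k+1}\quad\Longrightarrow\quad|X_{t,i}|\ge\ell_k^3s_k/4\ \text{ for all }t\ge t_{k+1}.\tag{11}$$
In particular, (G1) gives $|A_k|\ge c4^{\ell_k}$.

**Lemma 7.** *Let $\ell_*$ be large. On $\mathcal G$, if $i\in A_k$ and $k\le k'\le k_*$, then $|\mathcal E_{k',i}|\le C\ell_k^{-7}s_k$.*

*Proof.* Write $\ell_a,s_a,\epsilon_a$ for the values at the scale of query $a$. We may assume $\sum_a\ell_a^2\epsilon_a\le1/2$.

*Gram–Schmidt.* Let $\sum_{a<b}u_ap^a$ be the projection of $p^b$ on the earlier queries. The normal equations and (G3) give $|u_a|\le\epsilon_a(1+\sum_{a'}|u_{a'}|)$, so $|u_a|\le2\epsilon_a$. Hence
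$$x^b=p^b+\sum_{a\le b}O(\epsilon_a)\,p^a,\qquad p^b=x^b+\sum_{a\le b}O(\epsilon_a)\,x^a .\tag{12}$$
The second expansion follows from the first by computing $\langle x^a,p^b\rangle$.

Let $\psi$ be a test vector, and let $l$ be the earlier of the scales of $\psi$ and $b$. Then
$$\langle x^b,\psi\rangle=\mathbb E[p^b\psi]+O(\ell_l^C\epsilon_ls_l).\tag{13}$$
Indeed, queries before scale $l$ contribute at most $C\sum_a\epsilon_a^2s_a\le CN^{-1/2}$ through (12). Each of the $\ell_l^C$ other queries contributes $O(\epsilon_ls_l)$.

*Induction.* We show that $|\mathcal E_{k',i}|\le4\ell_{k'}^{-7}s_{k'}$ on $A_{k'}$, for all copies. This is true at $k'=0$. Suppose it holds up to a scale $k'<k_*$. For $l\le k'$, the entries of $d_l$ on $A_l$ then have absolute values between $\ell_l^{-7}s_l$ and $5\ell_l^{-7}s_l$. Therefore
$$|\hat d_{l,i}|\le C/s_l,\qquad\|d_l\|\le C\ell_l^{-3}s_l^2,\qquad\varrho_l\le C/\ell_l<1 .$$

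Fix $i\in A_k$. By (G2), (12) and the nesting of the active sets, every query $a$ satisfies
$$|g_i^a|+s_a|p_i^a|+s_a|x_i^a|\le C\ell_a^2\ell_k^2 .$$
Insert (12) and (13) into (6). Each term attached to a scale $l$ differs from its mean-field value by at most $\ell_l^C\epsilon_l\ell_k^2$, and these bounds sum geometrically. For $b$ at scale $k'$ we obtain
$$(\tilde Jx^b)_i=F(p^b)_i-\sqrt{\kappa_{k'}}\,\varrho_{k'}\mathbb E[p^b\bar\xi_{k'}]\,\hat d_{k',i}+O(\ell_{k'}^C\epsilon_{k'}\ell_k^2).\tag{14}$$
In particular $|(\tilde Jx^a)_i|\le C\ell_a^2\ell_k^2$ for all queries so far. By the second expansion in (12), equation (14) then also holds for $\tilde Jp^b$.

Multiply by $\sqrt\Delta$ and sum over $p_1,\dots,p_M$. The terms containing $\hat d_{k'}$ add up to $-d_{k'}$. Using (8), we get for $k\le k'$ and $i\in A_k$
$$\mathcal E_{k'+1,i}=\mathcal E_{k',i}-d_{k',i}+O(\ell_k^2\ell_{k'}^{-10}s_{k'}).\tag{15}$$
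For $k=k'$ the right side is at most $2\ell_{k'}^{-7}s_{k'}$ in absolute value. This closes the induction.

Once an agent has left the active set, her entries of $d_{k'}$ vanish. The remaining errors in (15) sum geometrically, which proves the lemma. ∎

### D. The Last Few Agents

**Lemma 8.** *Suppose one copy is run to the end. There is $p_0=p_0(\eta,\ell_*)>0$ with the following property. On $\mathcal G$, conditionally on the history without $\omega$, with probability at least $p_0$ every agent has $e_i(S)\ge N^{-1/2}$.*

*Proof.* Let $k$ be the last scale at which agent $i$ is active. Apply Lemma 7, and apply (14) to the last query, for which there is no feedback term. Restoring $\omega$ gives
$$(\tilde JS)_i=h_{1,i}+\varsigma\omega_i+O(\ell_k^2s_k),\qquad cs_{k_*}\le\varsigma\le Cs_{k_*}.$$
Only the middle term depends on $\omega$.

Require $\ell_*^3\le S_i\omega_i\le2\ell_*^3$ if $k=k_*$, and $|\omega_i|\le\ell_k^2$ otherwise. By (G1), the probability that all these independent requirements hold is bounded below in terms of $\ell_*$ alone. On this event, (11) and $Sh_1\ge|X_1|/2$ give
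$$S_i(\tilde JS)_i\ge c\,\ell_k^3s_k\quad\text{for every }i .$$

It remains to remove the diagonal. Given the whole history, $\tilde J_{ii}$ is Gaussian with variance at most $2/N$. Its mean is
$$\frac1N\sum_a\big(\tilde Jx^a+\sqrt\eta\,P^\perp g_H^a\big)_i\,x_i^a+\frac1N\sum_l\sqrt{\kappa_l}\,(P^\perp f_l)_i\,\hat d_{l,i}.$$
By (13), a test vector at scale $l$ satisfies $|(P^\perp\psi)_i|\le\ell_k^2\ell_l^C2^{\ell_l/3}$. The mean is therefore at most
$$\ell_k^CN^{-1/2}\sum_l\ell_l^C2^{-2\ell_l/3}\le s_k/2$$
in absolute value. By (G1) and a union bound, with probability at least $1/2$ we have $|\tilde J_{ii}|\le s_k$ for every agent. Since $e_i(S)=S_i(\tilde JS)_i-\tilde J_{ii}$, the lemma follows. ∎

### E. Proof of Theorem 1

Fix $\ell_*$ so that $\mathbb P(\mathcal G^c)\le\delta/4$. Then fix $R>\ell_*$ with $e^{-p_0R/2}\le\delta/4$.

*The algorithm.* Run $R$ copies until the start of the scale $k_1$ of level $R$. Let $\mathcal H$ be the history at that time, and let $m^r$ be the intentions in copy $r$. The *candidates* of copy $r$ are the profiles that agree with $\operatorname{sign}m^r$ outside $A^r_{k_1}$. Abort if (G1) has failed. Otherwise there are boundedly many candidates, so test them all and output any equilibrium found. This takes $O((\log N)^{21})$ products.

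*Most agents are safe.* Work on the part of $\mathcal G$ determined by $\mathcal H$, where (11) and Lemma 7 hold up to time $t_{k_1}$. Let $k_2$ be the scale of level $\lceil\log_2\log N\rceil$.

Proposition 5(i) gives $|h_t-X_t|\le\frac12|X_t|+Cs$. So each $i\notin A^r_{k_2}$ has
$$\operatorname{sign}(m_i^r)\,(\tilde Jm^r)_i\ge\log N/\sqrt N .$$
For every candidate, $\sum_i|\sigma_i-m_i^r|$ is bounded in probability. All entries of $\tilde J$ are $O(\sqrt{\log N/N})$. Thus, with probability $1-o(1)$, these agents have positive rewards under every candidate of copy $r$.

*Each copy has a chance.* Let $\mathcal S_r$ be the event that some candidate of copy $r$ gives a reward of at least $N^{-1/2}$ to every agent of $A^r_{k_2}$. For the analysis only, continue copy $r$ alone to the end, and call its good event $\mathcal G_r$. On that event its output is a candidate, by (11). Lemma 8 gives
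$$\mathbb P(\mathcal S_r\mid\mathcal H)\ge p_0\,\mathbb P(\mathcal G_r\mid\mathcal H).$$
By Markov's inequality, $\sum_r\mathbb P(\mathcal G_r\mid\mathcal H)\ge R/2$ with probability at least $1-\delta/2$. In that case the part of $\mathcal G$ determined by $\mathcal H$ holds.

*The chances are nearly independent.* Let $\mathbf e_i$ denote the coordinate vectors. Given $\mathcal H$, the event $\mathcal S_r$ depends on the Gaussian variables $\sqrt N\,\mathbf e_i^\top\tilde Ju$. Here $i\in A^r_{k_2}$, and $u$ is either $\mathbf e_i$ or $\sigma-m^r$ for a candidate $\sigma$.

Let $\mathcal V_r$ consist of these vectors $u$ and of the queries of copy $r$ divided by $\sqrt N$. It has polylogarithmically many members, whose Euclidean norms are bounded in probability. The families $\mathcal V_r$ are independent. Up to the signs of their members, their laws are invariant under signed permutations of the coordinates. A second moment bound then shows that, with probability $1-o(1)$, all Euclidean inner products between different families are $O(N^{-1/3})$.

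By (G3), the Gram matrix of the queries is within $1/2$ of the identity in operator norm. Hence $u^\top P^\perp u'=O(N^{-1/4})$ for $u,u'$ in different families. By (5), the conditional covariances between the variables of different copies are $O(N^{-1/4})$ as well.

The dimension is polylogarithmic. These variables can therefore be coupled, within distance $o(1)$, to a vector with independent blocks and the same block marginals. The margin in the definition of $\mathcal S_r$ absorbs this error. So the algorithm fails with probability at most
$$\delta/2+e^{-p_0R/2}+o(1)<\delta .$$

*The reward.* Every candidate has $\|\sigma-m^r\|\to0$, and $\|\mathcal E_{k_1}\|\to0$ by Lemma 7. Hence $\mathcal R(\sigma)\to\mathbb E[Sh_1]$ in probability, and Proposition 5(i) completes the proof. ∎

## VIII. Summary & Discussion

### A. What Can Be Learned

For weak non-reciprocity, losing the potential does not make the SK-game unlearnable. A planner finds an exact equilibrium after probing the matrix in polylogarithmically many directions. Agents who know only their own payoffs come arbitrarily close in bounded time.

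These equilibria remain fragile. The limiting reward $Sh_1$ is within a factor of two of $|X_1|$. By Lemma 3 and its proof, the limiting fraction of rewards below $x$ is thus of order $x^2$, as observed in [1] for reciprocal games.

### B. Open Questions

Our rule is carefully tuned to $\eta$. The results are therefore compatible with the finding of [1] that simple reinforcement never settles when $\eta<1$.

Three questions remain. How far down can $\eta_1$ be pushed? Can an exact equilibrium be reached as quickly from payoffs alone? Does some rule that agents might plausibly adopt succeed as well?

## Appendix A: Proof of Lemma 3

Here $s=\sqrt{1-t}$ and $Q_t=1-m_t^2$.

*Two lower bounds on $\Phi_{xx}$.* Let $X^x$ be the diffusion started from $x$ at time $t$. Its drift is nondecreasing in space. Suppose we raise $x$ by $d$ and add to the driving path a continuous function $f\ge-d$. Then the solution rises by at least $d+f$.

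As $r\to1$, $\Phi_x(r,\cdot)$ converges to the sign function, locally uniformly away from $0$. The martingale property therefore gives
$$\mathbb P(X_1^x>0)\le\tfrac12\big(1+\Phi_x(t,x)\big)\le\mathbb P(X_1^x\ge0).$$
By the comparison above and continuity in $x$, both inequalities are equalities. So $X_1\ne0$ and $m_1=S$.

A Cameron–Martin shift of norm at most $d/s$ has supremum at most $d$. Let $\mathsf N$ be the normal distribution function. Borell's isoperimetric inequality [19] then shows that $\mathsf N^{-1}((1+\Phi_x)/2)$ has slope at least $1/s$. That is,
$$\Phi_{xx}\ge I(\Phi_x)/s,\qquad I(m)=2\,\mathsf N'\Big(\mathsf N^{-1}\big(\tfrac{1+m}2\big)\Big).\tag{A1}$$
The ratio $I(m)/(1-m^2)$ is bounded below and diverges as $|m|\to1$.

Next, (1) applied to $X^x$ gives $\Phi_{xx}(t,x)\ge\gamma(t)\int_t^1\mathbb Ew_r^2\,dr$. Hence
$$\Phi_{xx}\ge\gamma\,(1-\Phi_x^2).\tag{A2}$$

*The bound on $\gamma$.* For $0<p\le1/2$, let $\Psi_p(t)=\mathbb EQ_t^p$. Itô's formula and localization give, in integrated form,
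$$\Psi_p'\le-p\,\mathbb E[w^2Q^{p-2}].$$
Since $I(m)/Q$ diverges, $pI(m)^2Q^{p-2}\ge2Q^p-C_pQ$. Now (A1) and $\mathbb EQ_t=1-t$ yield
$$\Psi_p'\le-\frac{2\Psi_p}{1-t}+C_p .$$
Hence $\Psi_p(t)\le(1+C_p)s^2$.

Take $p=1/2$ and use (A2) between $t$ and $t'=t+s^2/2$. This gives
$$s^2/2=\mathbb EQ_{t'}\le\Psi_{1/2}(t')\le Cs^2e^{-\gamma(t)^2s^2/4}.$$
So $\gamma(t)\le C/s$ and $\Gamma_t\le Cs$.

*Parts (c) and (d).* After time $t$, the drift moves $X$ by at most $Cs$. Therefore
$$ce^{-Cx^2/s^2}\le1-\Phi_x(t,x)^2\le Ce^{-cx^2/s^2}.\tag{A3}$$
The bound on $\Psi_p$ now gives (c).

For the first part of (d), take $L_0$ large in
$$s^2=\mathbb EQ_t\le\mathbb P(|X_t|\le L_0s)+Ce^{-cL_0^2}s^2 .$$
For the second part we may assume $x\le1$. Condition on time $r=1-x^2\le t$. The conditional probability is at most $Ce^{-cX_r^2/x^2}$, and (c) applies.

*Parts (b) and (a).* The lower bound in (b) follows from (A1) and (A3).

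Let $s/8\le\sqrt{1-t'}\le s/\sqrt2$. After Brownian rescaling, the drift on $[t,t']$ is bounded. The standard estimates for bounded drift [20, Theorem 1.2] then give, for the transition density $\mathsf p$,
$$\mathsf p(x,x')\ge cs^{-1}e^{-C(x-x')^2/s^2},\qquad|\partial_x\mathsf p(x,x')|\le Cs^{-2}e^{-c(x-x')^2/s^2}.\tag{A4}$$
Suppose $|f(x')-\mathbf 1_{x'>0}|\le Ce^{-cx'^2/s^2}$. Integrating $\partial_x\mathsf p$ against $f(x')-\mathbf 1_{x>0}$ gives
$$\big|\partial_x\mathbb E[f(X_{t'})\mid X_t=x]\big|\le Cs^{-1}e^{-cx^2/s^2}.\tag{A5}$$
The choice $f=(1+\Phi_x(t',\cdot))/2$ proves the upper bound in (b). By (c), $\mathbb Ew_t\to0$ as $t\to1$. Then (1) gives $\mathbb Ew_t=\Gamma_t$. ∎

## Appendix B: Proof of Lemma 4

*Construction.* Let $Y_k=(W_{t_{k+1}}-W_{t_k})/s_k$, and define $Y_k'$ in the same way from $W'$. Fix a smooth $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le2$. With $L=3+\sup_k\Gamma_{t_k}/s_k$, put
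$$Z_l^\pm=\sum_{j\ge0}2^{-j}(\mp Y_{l+j}-j)_+,\qquad\pi_l^\pm=\chi(\pm z_l-L-Z_l^\pm).$$
The variables $Z_l^\pm$ are uniformly sub-Gaussian and independent of $\mathcal F_{t_l}$.

Since $\sum_jj2^{-j}=2$, the inequality $\pi_l^\pm>0$ forces $\pm X_1>s_l$. Define
$$U=\sum_{l\ge0}s_l(\pi_l^+-\pi_l^-),\qquad V=\sum_{l\ge0}s_{l+1}\mathbf 1_{|z_l|\le L_0}\tanh(Y_l')\,(\pi_{l+1}^++\pi_{l+1}^-).$$
Both are odd in $\mathbf W$. Summing a geometric series gives $|U|,|V|\le2|X_1|$.

*The integrands.* Let $\phi(z)=\mathbb E\chi(z-L-Z_0^+)$. Both $\phi'(z)\ge0$ and $|\phi(z)-\mathbf 1_{z>0}|$ are at most $Ce^{-cz^2}$. The Clark–Ocone formula gives $s_l(\pi_l^\pm-\mathbb E\pi_l^\pm)=\pm\int y_l^\pm\,dW$, where
$$y_l^\pm(t)=\begin{cases}\mathbb E\big[\phi'(\pm z_l)\exp\big(\int_t^{t_l}\gamma w\big)\mid\mathcal F_t\big],&t<t_l,\\[3pt]\mathbb E\big[\chi'(\pm z_l-L-Z_l^\pm)\,\mathbf 1_{\mp Y_{l+j}>j}\mid\mathcal F_t\big],&t\in I_{l+j},\ j\ge0.\end{cases}$$
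These integrands are nonnegative, and $y=\sum_l(y_l^++y_l^-)$. For $t\in I_k$, the product rule gives
$$v_t=\tfrac12\mathbf 1_{|z_k|\le L_0}\,\mathbb E\big[\tanh'(Y_k')(\pi_{k+1}^++\pi_{k+1}^-)\mid\mathcal F_t\big],$$
$$y_t'=\sum_{l\le k}\mathbf 1_{|z_l|\le L_0}\,\mathbb E[\tanh Y_l'\mid\mathcal F_t]\,\big(y_{l+1}^+-y_{l+1}^-\big)(t).$$
Thus $0\le v\le1$ and $|y'|\le y$. Oddness in $W'$ gives $\mathbb E[wy']=0$.

*Upper bounds.* For $t<t_l$,
$$y_l^\pm(t)\le C(s_l/s)\,e^{-cX_t^2/s^2}.\tag{B1}$$
If $t\in I_{l-1}$, this holds because $\exp(\int_t^{t_l}\gamma w)\le C$. For earlier $t$, note that $y_l^+(t)$ equals $s_l\partial_x\mathbb E[\phi(z_l)\mid X_t=x]$ at $x=X_t$, and apply (A5).

For $t\in I_{l+j}$,
$$y_l^\pm(t)\le2\,\mathbb P\big(|Y_{l+j}|>j,\ |z_l|\le L+1+Z_l^\pm\ \big|\ \mathcal F_t\big).\tag{B2}$$
Summing (B1) and (B2) over $l$ proves (L1) for $y$ and $y'$. The processes $sw$ and $v$ are bounded.

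For (L2), let $t\ge t_k$. Each of $sw_t$, $v_t$ and the sum of the terms (B1) has $\|\cdot\|_{4|k}\le Ce^{-cz_k^2}$, so Lemma 3(c) applies.

For a term (B2), put $n=\min(k,l)$. Given $\mathcal F_{t_n}$, the event in (B2) has probability at most $Ce^{-cj^2-cz_n^2}$. By Jensen's inequality and Lemma 3(c),
$$\mathbb E\|y_l^\pm(t)\|_{4|k}\le\mathbb E\|y_l^\pm(t)\|_{4|n}\le Ce^{-cj^2}s_n^2\le Ce^{-cj^2}4^js_k^2 .$$
This is summable in $j$.

For (L3), let $\mathcal K_t=\exp(\int_{t_k}^t\gamma w)$ on $I_k$. It lies in $[1,C]$ and is $Cs_k^{-2}$-Lipschitz in time. By (1) and the formulas above, each of $sw,y,y',v$ has the form $\mathcal M+\mathcal M'/\mathcal K$ on $I_k$. Here $\mathcal M$ and $\mathcal M'$ are martingales with $L^2$ norms at most $Cs_k$. Orthogonality of martingale increments gives (L3).

*Lower bounds.* Let $t\in I_k$. On the event $|X_t|\le L_0s$, the density bound in (A4) gives
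$$y_t\ge\mathbb E[\phi'(z_{k+2})\mid\mathcal F_t]\ge c .$$
On the same event $w_t\ge c/s$. Lemma 3(d) then yields $\mathbb E[wy]\ge cs$.

Finally, by the independence of $W'$,
$$\mathbb E[w_tv_t]\ge c\,\mathbb E\big[\mathbf 1_{|z_k|\le L_0}\,w_t\,\phi(z_{k+1})\big].$$
Condition on $|z_k|\le L_0$. With probability at least $c$, the path $W$ rises over $I_k$ by a large fixed multiple of $s$, while oscillating by at most $Cs$. Then $\phi(z_{k+1})\ge1/2$ and $w_t\ge c/s$. Hence $\mathbb E[wv]\ge cs$. ∎

## References

[1] J. Garnier-Brun, M. Benzaquen, J.-P. Bouchaud, *Unlearnable games and "satisficing" decisions: a simple model for a complex world*, arXiv:2312.12252.

[2] H. Gutfreund, J. D. Reger, A. P. Young, *The nature of attractors in an asymmetric spin glass with deterministic dynamics*, J. Phys. A 21 (1988).

[3] U. Bastolla, G. Parisi, *Relaxation, closing probabilities and transition from oscillatory to chaotic attractors in asymmetric neural networks*, J. Phys. A 31 (1998).

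[4] B. Huang, M. Sellke, *Strong low degree hardness for stable local optima in spin glasses*, arXiv:2501.06427.

[5] O. Candogan, A. Ozdaglar, P. Parrilo, *Dynamics in near-potential games*, Games Econ. Behav. 82 (2013).

[6] D. Chan, T. Galla, *Complex dynamics in the Sherrington–Kirkpatrick game*, arXiv:2607.02422.

[7] E. Subag, *Following the ground states of full-RSB spherical spin glasses*, Comm. Pure Appl. Math. 74 (2021).

[8] A. Montanari, *Optimization of the Sherrington–Kirkpatrick Hamiltonian*, FOCS (2019).

[9] A. El Alaoui, A. Montanari, M. Sellke, *Optimization of mean-field spin glasses*, Ann. Probab. 49 (2021).

[10] A. Montanari, K. Zhou, *Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?*, preprint (2024).

[11] B. Huang, M. Sellke, N. Sun, *Algorithmic threshold for high-dimensional projection pursuit I: general theory*, arXiv:2608.29416.

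[12] M.-Y. Gueddari, W. Hachem, J. Najim, *Elliptic approximate message passing and an application to theoretical ecology*, arXiv:2402.08271.

[13] J. H. Kim, J. R. Roche, *Covering cubes by random half cubes, with applications to binary neural networks*, J. Comput. Syst. Sci. 56 (1998).

[14] S. Pankov, *Low-temperature solution of the Sherrington–Kirkpatrick model*, Phys. Rev. Lett. 96 (2006).

[15] A. Auffinger, W.-K. Chen, *Parisi formula for the ground state energy in the mixed p-spin model*, Ann. Probab. 45 (2017).

[16] H.-B. Chen, *FRSB in the SK spin glass: convergence to full-interval support at zero temperature*, arXiv:2607.18032. See also OpenAI, *Full support of the zero-temperature Sherrington–Kirkpatrick order parameter*, preprint (2026).

[17] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.

[18] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys. 325 (2014).

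[19] C. Borell, *The Brunn–Minkowski inequality in Gauss space*, Invent. Math. 30 (1975).

[20] S. Menozzi, A. Pesce, X. Zhang, *Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift*, arXiv:2006.07158.
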